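# ON THE CORE DEFICIT OF ORDERED COST GAMES WITH SEVERAL SUBMODULAR SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Kern showed that a cost game on the antichains of a rooted forest has a non-empty core if its cost function is the minimum of two submodular functions. For the minimum of $k\ge3$ submodular functions, we determine up to absolute constants the worst-case subsidy needed to restore the core. It is $\Theta(L\sqrt k)$, where $L$ is the sum of the largest absolute marginal costs of the elements. The lower bound holds already on three disjoint chains. For assignment games with $d\ge3$ sides, each consisting of $n\ge2$ players in a unit interval, and with the minimum of $k\ge3$ Monge arrays that are 1-Lipschitz in the $\ell_1$-distance, the worst-case subsidy is $\Theta\big(d\sqrt{\min\{k,\,d\log(1+n/d)\}}\big)$. The construction also determines the order of the worst-case mean prefix discrepancy of $d\ge3$ permutations.

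*Key words and phrases.* Core, assignment game, Monge property, rooted forest, submodular, integrality gap, discrepancy.

## 1. Introduction

Suppose that every coalition in a cost game may choose the cheapest of several submodular cost schemes. Faigle and Kern [2000] study this situation when the essential coalitions are the antichains of a rooted forest, and they prove that the core is non-empty if there are two schemes. In their closing example, three groups of players sit on parallel lines, and a team pays either the perimeter of its triangle or a flat fee. How much of this result survives when more schemes are on offer?

We measure the failure by the *deficit*, the smallest subsidy after which the remaining cost can be allocated without overcharging a coalition. The natural unit is the sum $L$ of the largest absolute marginal costs. For players on lines with Lipschitz costs, $L$ is bounded in terms of the lengths of the lines, however many players there are. One might hope for a deficit of at most a constant times $L$, as on unordered ground sets. We show that this fails and find the true order of growth.

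Related questions have been studied in two settings. On unordered ground sets, the underlying partitioning problem is the submodular cost allocation problem of Chekuri and Ene [2011]. For $k$ monotone functions, Mizutani [2025] bounds its multiplicative integrality gap by $k/2$. On disjoint chains, it is a discrete multi-marginal transport problem. Friesecke [2018] and Emami and Pass [2024] give small three-marginal examples with a positive gap, and the latter, who treat quadratic costs, suggest quantifying it.

Section 2 describes the model. In Section 3 we construct games on three chains with deficit $\Omega(L\sqrt k)$ for every $k\ge3$, together with versions on $d$ chains. Our route passes through the discrepancy of permutations, which Eisenbrand *et al.* [2010] linked to additive integrality gaps. Newman and Nikolov [2011] found three permutations of $N$ items with maximum discrepancy $\Omega(\log N)$. Franks [2018] found six with root-mean-square discrepancy $\Omega(\sqrt{\log N})$. We need two further properties: a lower bound on the *mean absolute* discrepancy, and a partition of the items into few classes on which all the permutations agree. The three classical traversals of a binary tree have both. A linear combination of their prefix matrices is the Haar matrix, whose discrepancy was studied by Kunisky [2021] and, in the mean, by Li and Nikolov [2023].

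Section 4 proves the matching bound $O(L\sqrt k)$ on every rooted forest. Section 5 turns to assignment games with $d\ge3$ sides of $n\ge2$ players in unit intervals and $k\ge3$ Monge schemes that are 1-Lipschitz in the $\ell_1$-distance. Their worst-case deficit is
$$\Theta\Big(d\sqrt{\min\{k,\ d\log(1+n/d)\}}\Big),$$
uniformly in all three parameters. As a by-product, Franks' bound is strengthened from six permutations to three and from the quadratic mean to the mean, and its dependence on the number of permutations is determined.

Logarithms are to base 2. All implied constants are absolute, and we do not optimize them.

## 2. Ordered Cost Games with Several Schemes

Let $P=(E,\le)$ be a finite *rooted forest*, *i.e.*, an order in which every element has at most one upper neighbor. An antichain $A$ is identified with the ideal $id(A)$ that it generates. A function $f$ on antichains is *submodular* if
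$$f(I\cup J)+f(I\cap J)\le f(I)+f(J)$$
for all ideals $I,J$. We assume $f(\emptyset)=0$ throughout.

Given lengths $\ell:E\to\mathbb R_+$, put $L=\ell(E)$ and $dist(I,J)=\ell(I\triangle J)$. A *scheme* is a submodular function $f$ with
$$|f(I)-f(J)|\le dist(I,J)\quad\text{for all } I,J. \tag{1}$$
Condition (1) only fixes the scale. Arbitrary submodular functions $f_1,\dots,f_k$ are schemes if $\ell_e$ is the largest value of $|f_s(I)-f_s(I\setminus e)|$ over all $s$ and all ideals $I$ in which $e$ is maximal.

Let $h=\min\{f_1,\dots,f_k\}$. Denote by $\bar h(E)$ the least $h$-cost of a partition of $E$ into antichains. A *fractional partition* is a vector $y\ge0$ on the non-empty antichains with $\sum_{A\ni e}y_A=1$ for all $e$. Let $h^*$ be the least cost $h^Ty$ of a fractional partition. Linear programming duality gives
$$h^*=\max\{x(E)\mid x(A)\le h(A)\text{ for all antichains }A\}.$$
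The *deficit* is
$$\operatorname{def}(h):=\bar h(E)-h^*.$$
It vanishes exactly when the core of the partition game is non-empty (Faigle and Kern [2000], Theorem 5.1).

Suppose that $P$ consists of $d$ disjoint chains $(i,1)<\dots<(i,n)$, called *sides*. Antichains are then vectors $t\in\{0,\dots,n\}^d$, where $t_i=0$ means that side $i$ is absent. The vectors in $[n]^d$ are the *teams*. In the *assignment game* only teams are admitted, and the definitions above are restricted to them. Submodular functions on teams are the *Monge arrays*. What follows in this section applies to both kinds of game.

The *potential* of a vector $y$ on antichains is
$$p^y(e)=\sum\{y_A\mid e\in id(A)\}.$$
The elements $e'\ge e$ form a chain, whose size we denote by $\delta(e)$. An antichain meets this chain at most once. Hence $y\ge0$ is a fractional partition if and only if $p^y=\delta$.

Call $p:E\to\mathbb R_+$ a *profile* if $e\le e'$ implies $p(e)\ge p(e')$. Its level sets are ideals. Following Lovász [1983], put
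$$\hat f(p)=\int_0^\infty f(\{p\ge t\})\,dt,\qquad \Phi(p_1,\dots,p_k)=\sum_s\hat f_s(p_s).$$

**Lemma 2.1.** *There are profiles $p_1,\dots,p_k$ with $\sum_sp_s=\delta$ and $\Phi(p_1,\dots,p_k)\le h^*$. In an assignment game, they can be chosen so that the non-empty sets $\{p_s\ge t\}$, $t>0$, are teams.*

*Proof:* Write an optimal fractional partition as $y^1+\dots+y^k$, where $h=f_s$ on the support of $y^s$. Let $p_s$ be the potential of $y^s$. Among the non-negative vectors $y$ with potential $p_s$ and $f_s^Ty\le f_s^Ty^s$, choose one that maximizes $\sum_Iy_I|I|^2$.

If its support contained incomparable ideals $I,J$, moving a little weight from them to $I\cup J$ and $I\cap J$ would give a better choice. So the support is a chain of ideals. These ideals are the level sets of $p_s$, and $f_s^Ty=\hat f_s(p_s)$. ♦

Let $\theta_s$ be uniform in $(0,1)$, and list the non-empty ideals
$$\{p_s\ge j-\theta_s\},\qquad s\in[k],\quad j=1,2,\dots \tag{2}$$
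This list has expected $h$-cost at most $h^*$ and potential $\sum_s\lfloor p_s+\theta_s\rfloor$.

**Remark.** For $k=2$, the choice $\theta_2=1-\theta_1$ makes the potential equal to $\delta$ almost surely. This recovers the result of Faigle and Kern that $\operatorname{def}(h)=0$ (see also Ando [2003]). For the trivial order and any $k$, we have $\bar h(E)\le L$ and $h^*\ge-L$. Unbounded growth of $\operatorname{def}(h)/L$ is therefore an effect of the order. ♦

## 3. A Lower Bound from Tree Traversals

We begin with two probabilistic lemmas. A vector is *odd* if all its components are odd integers. The components need not be $\pm1$, because a partition may imitate the same cheap team many times.

**Lemma 3.1.** *There is a constant $K\ge1$ with the following property. If $m,r\ge1$ are integers with $m=1$ or $r\ge Km$, then there are sets $S_1,\dots,S_r\subseteq[m]$ such that every odd $z\in\mathbb Z^m$ satisfies $|z(S_\rho)|\ge\sqrt m/6$ for at least $r/4$ indices $\rho$.*

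*Proof:* For $m=1$ take every $S_\rho=\{1\}$. In general, let $S\subseteq[m]$ be uniformly random. Since no component of $z$ is zero, the theorem of Erdős [1945] shows that $z(S)$ takes any given value with probability at most
$$2^{-m}\binom m{\lfloor m/2\rfloor}\le\min\{1/2,\ m^{-1/2}\}.$$
The number of integers of absolute value below $\sqrt m/6$ is 1 for $m\le36$, and less than $\sqrt m/2$ for $m>36$. Thus $|z(S)|\ge\sqrt m/6$ with probability at least $1/2$.

As $z$ varies, these events are unions of two halfspaces in $\mathbb R^m$, so they form a class of VC-dimension $O(m)$. By Vapnik and Chervonenkis [1971], a random sample whose size is at least a suitable constant times the VC-dimension approximates all probabilities in the class to within $1/4$, with positive probability. Take such a sample. ♦

**Lemma 3.2.** *Let $M_j=\sum_{i\le j}\varepsilon_ia_i$ be a process on a finite probability space, where $a_i$ is determined by the history before step $i$, and $\varepsilon_i$ is a uniform sign independent of that history. If $a,p>0$ and $\Pr(|a_i|\ge a)\ge p$ for $i=1,\dots,g$, then*
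$$\mathbb E|M_g|\ge pa\sqrt{g/12}.$$

*Proof:* Put $\mu=\mathbb E|M_g|$ and $R=3\mu/p$. Since $M$ is a martingale, $\mathbb E|M_j|\le\mu$ for all $j\le g$. In particular $pa\le\mu$. Let $\varphi(x)=x^2$ for $|x|\le R$, and $\varphi(x)=2R|x|-R^2$ otherwise. This function is convex, and $\varphi(x)\le2R|x|$.

By Markov's inequality, with probability at least $p/2$ we have both $|M_{j-1}|\le2\mu/p$ and $|a_j|\ge a$. In that case $|M_{j-1}|+a\le R$, and convexity shows that $\varphi(M_j)-\varphi(M_{j-1})$ has conditional expectation at least $a^2$. In all other cases the conditional expectation is non-negative. Hence
$$gpa^2/2\le\mathbb E\varphi(M_g)\le2R\mu=6\mu^2/p.\qquad ♦$$

Given linear orders $\pi_1,\dots,\pi_d$ of $N$ items and a vector $z$ on the items, let $Z_{i,j}$ be the sum of $z$ over the positions $j,\dots,N$ of $\pi_i$. A set of items is *coherent* if all $d$ orders agree on it. From now on we write
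$$\kappa=\kappa(d,k,n):=\min\{k,\ d\log(1+n/d)\}.$$

**Theorem 3.1.** *There is a constant $c_1>0$ such that the following holds for all $d\ge3$, $k\ge2$, $N\ge4$ and $n=\lfloor N/2\rfloor$. There are $d$ linear orders of $N$ items such that the items split into at most $k$ coherent sets and every odd vector $z$ satisfies*
$$\sum_{i=1}^d\sum_{j=1}^N|Z_{i,j}|\ \ge\ c_1\,dN\sqrt\kappa .$$

*Proof:* Put $r=\lfloor d/3\rfloor$, so that $r\ge d/5$, and put $m_0=\max\{1,\lfloor r/K\rfloor\}$. Choose
$$m=\min\{m_0,\ k-1,\ \lfloor n/2\rfloor\},\qquad g=\min\{\lfloor(k-1)/m\rfloor,\ \lfloor\log(n/m)\rfloor\}.$$
Then $g\ge1$, $mg+1\le k$ and $m2^g\le N/2$.

Moreover, $mg=\Omega(\kappa)$. This is clear if $m=k-1$ or $m=\lfloor n/2\rfloor$, because $\kappa\le\min\{k,2n\}$. If $m=m_0$, then $d/(10K)\le m\le d$, and it follows from
$$mg\ge\tfrac12\min\{k-1,\ m\log(n/m)\},\qquad \log(n/m)\ge\max\{1,\log(n/d)\}\ge\tfrac12\log(1+n/d).$$

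Take a complete binary tree with $2^g$ leaves. Give each inner node $v$ the $m$ items $(v,1),\dots,(v,m)$. More than $N/2\ge2^g$ items remain. Give all leaves the same, largest possible number of them. There are then at least $N/4$ leaf items. Any items left over are placed at the end of every order, in a fixed sequence.

The orders are defined recursively. A leaf lists its items in a fixed sequence. An inner node $v$ lists its left subtree before its right subtree. With the sets $S_\rho$ of Lemma 3.1, it places its own items as follows.

- In $\pi^0$, all of them go between the two subtrees.
- In $\pi^-_\rho$, the items $(v,j)$ with $j\in S_\rho$ go before both subtrees, and the others between them.
- In $\pi^+_\rho$, the items $(v,j)$ with $j\in S_\rho$ go after both subtrees, and the others between them.

Items of one node that are placed together are listed by increasing $j$. Our $d$ orders are the $r$ triples $(\pi^-_\rho,\pi^0,\pi^+_\rho)$ and $d-3r$ further copies of $\pi^0$.

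For fixed $j$, the items $(v,j)$ with $v$ on a fixed level appear from left to right in every order, so they form a coherent set. The leaf items and leftover items together form another. This gives $mg+1\le k$ coherent sets.

Let $z$ be odd, and let $z_v\in\mathbb Z^m$ be its restriction to the node $v$. For a leaf item $t$, let $Z(\pi,t)$ be the sum of $z$ over the final segment of $\pi$ that begins with $t$. For an inner node $v$ on the path from the root to $t$, put $\varepsilon_v=-1$ if the path turns left at $v$, and $\varepsilon_v=1$ otherwise.

Passing from $\pi^0$ to $\pi^-_\rho$ removes from this final segment exactly the items $(v,j)$ with $j\in S_\rho$ and $\varepsilon_v=-1$. Passing to $\pi^+_\rho$ adds exactly those with $j\in S_\rho$ and $\varepsilon_v=1$. Therefore
$$Z(\pi^-_\rho,t)-2Z(\pi^0,t)+Z(\pi^+_\rho,t)=\sum_v\varepsilon_v\,z_v(S_\rho). \tag{3}$$

Choose $\rho$ and the leaf item $t$ independently and uniformly. The turns of the path are independent uniform signs, and they are independent of $\rho$. By Lemma 3.1, the right side of (3) meets the conditions of Lemma 3.2 with $a=\sqrt m/6$ and $p=1/4$. Its expected absolute value is thus at least $\sqrt{mg}/84$. Consequently
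$$\sum_{i=1}^d\mathbb E_t|Z(\pi_i,t)|\ge r\sqrt{mg}/168 .$$
Distinct leaf items begin distinct final segments. Hence $\sum_{i,j}|Z_{i,j}|\ge Nr\sqrt{mg}/672$, which proves the theorem. ♦

Coherent sets will be turned into schemes by the next lemma.

**Lemma 3.3.** *If $\mathcal C$ is a chain of ideals with $\emptyset\in\mathcal C$, then $f(I)=\min_{U\in\mathcal C}dist(I,U)$ is a scheme.*

*Proof:* Clearly $f(\emptyset)=0$ and (1) holds. Let $U,V\in\mathcal C$ be nearest to $I,J$, respectively. Checking one element at a time gives
$$dist(I\cup J,U\cup V)+dist(I\cap J,U\cap V)\le dist(I,U)+dist(J,V).$$
Both $U\cup V$ and $U\cap V$ lie in $\mathcal C$, so $f$ is submodular. ♦

**Theorem 3.2.** *Let $d\ge3$, $k\ge3$ and $n\ge2$. Let $P$ consist of $d$ chains with $n$ elements each, and let $\ell\equiv1/n$. There are $k$ schemes on the antichains of $P$ whose minimum $h$ satisfies*
$$\operatorname{def}(h)\ \ge\ \frac{c_1}{15}\,d\sqrt\kappa .$$
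*The same bound holds for the assignment game obtained by restricting $h$ to teams.*

*Proof:* We give two constructions. Each specifies a fractional partition into teams, called *prototypes*, which split into at most $k$ chains. Adjoin $\emptyset$ to each chain and apply Lemma 3.3, repeating a scheme if there are fewer than $k$. Then $h(A)$ is the distance from $A$ to the nearest prototype or to $\emptyset$, whichever is smaller. So $h^*=0$ in both games. It remains to bound the cost of an arbitrary partition of $E$ into antichains.

*First construction.* Apply Theorem 3.1 with $N=2n$. An item with positions $j_1,\dots,j_d$ gives the prototype $(\lceil j_1/2\rceil,\dots,\lceil j_d/2\rceil)$, with weight $1/2$. Every player is covered by exactly two items. Coherent sets give chains of teams.

Replace each part of the given partition by a nearest member of the set consisting of the prototypes and $\emptyset$. Let $y_t$ count the uses of item $t$, and put $z_t=2y_t-1$. Then $z$ is odd and $z\ge-1$.

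Exactly $n-j+1$ parts have $i$-th coordinate at least $j$. The number of replacements with this property is $n-j+1+Z_{i,2j-1}/2$. So the element $(i,j)$ contributes to at least $|Z_{i,2j-1}|/2$ of the distances, and the partition costs at least
$$\frac1{2n}\sum_{i=1}^d\sum_{j=1}^n|Z_{i,2j-1}|. \tag{4}$$
Put $Z_{i,2n+1}=0$. From $z\ge-1$ we obtain $Z_{i,2j+1}-1\le Z_{i,2j}\le Z_{i,2j-1}+1$, and thus
$$\sum_{j=1}^{2n}|Z_{i,j}|\le3\sum_{j=1}^n|Z_{i,2j-1}|+n .$$
By Theorem 3.1, (4) is at least $d(2c_1\sqrt\kappa-1)/6$. This suffices if $c_1\sqrt\kappa\ge1$.

*Second construction.* For each pair $(u,v)=(2j-1,2j)$ with $j\le n/2$, give weight $1/2$ to
$$(u,u,u),\quad(u,v,v),\quad(v,u,v),\quad(v,v,u).$$
If $n$ is odd, give weight 1 to $(n,n,n)$. Extend these triples periodically to $d$ coordinates. The first two types, together with $(n,n,n)$, form one chain. Each of the other two types forms a chain as well.

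Fix one of the $\lfloor d/3\rfloor$ disjoint groups of three consecutive sides. At least $n$ parts of the partition meet this group. Any two of the four displayed triples share a player, so at most $\lceil n/2\rceil$ parts agree with a prototype on the group. Every other part that meets the group pays at least $1/n$ in these three coordinates. The total cost is at least
$$\lfloor d/3\rfloor\,\lfloor n/2\rfloor/n\ge d/15 .$$
This suffices if $c_1\sqrt\kappa<1$. ♦

**Remark.** Replacing each $f_s(I)$ by $\frac12\big(f_s(I)+\ell(I)\big)$ gives non-negative, increasing schemes. This halves the deficit, since the terms $\ell(I)$ have the same total in every fractional partition. So monotonicity does not improve the order of the bound. ♦

**Example.** Take one item per inner node, no other items, and $S_\rho=\{1\}$. The three orders in (3) are then the preorder, inorder and postorder of a tree with $N=2^g-1$ nodes, and (3) holds at the position of each empty leaf. Given signs $z$, follow the path with $\varepsilon_v=z_v$. The right side of (3) equals $g$. So one of the three segments has discrepancy at least $\frac14\log(N+1)$. This is a short proof of the $\Omega(\log N)$ bound of Newman and Nikolov [2011]. ♦

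## 4. The Deficit on Rooted Forests

We now show that no rooted forest is worse than three chains by more than a constant factor. In this section the schemes are defined on all antichains. Integrating (1) gives
$$|\hat f(p)-\hat f(q)|\le\sum_e\ell_e\,|p(e)-q(e)| \tag{5}$$
for all profiles $p,q$.

With independent $\theta_s$, the potential of (2) has error $O(\sqrt k)$ on average. A surplus is easily removed from the roots downward. A shortfall is harder to repair, because raising a profile at one element may force it up in the whole subtree below. We therefore bias the rounding so that the shortfall is *always* $O(\sqrt k)$. Keeping the probability of each forced choice small is an idea from the quasi-uniform sampling of Varadarajan [2010].

Let $\sigma_1,\dots,\sigma_k$ be uniform signs and let $u_1,\dots,u_k$ be uniform in $[0,1]$, all independent. For $i\ge0$ put
$$\lambda_i=\min\{1,\ 4^i/\sqrt k\},\qquad D_i=2^{-i}\sqrt k,\qquad \sigma^i_s=\begin{cases}1&\text{if }u_s\le\lambda_i\\ \sigma_s&\text{otherwise.}\end{cases}$$
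Then $\sigma_s\le\sigma^0_s\le\sigma^1_s\le\cdots$ and $\mathbb E\sigma_s^i=\lambda_i$. Let $i^*$ be the first index with $\lambda_i=1$. Note that $i^*+1\le2\sqrt k$.

If a set carries two linear orders, a *range* is the intersection of an interval of the first order with an initial segment of the second.

**Lemma 4.1.** *Fix two linear orders on a subset of $[k]$, and let $0\le i<i^*$. The probability that some range $R$ has $\sigma^i(R)<-D_i$ is at most*
$$\eta_i:=8^{3i}e^{-2^i}+16\cdot8^i\,e^{-2^i/576}.$$

*Proof:* Since $i<i^*$, we have $8^i\le k$. Cut each order into at most $8^i$ intervals, called *strips*, of size at most $2k/8^i$. A range is *aligned* if its interval and its initial segment are unions of strips. There are at most $8^{3i}$ non-empty aligned ranges. For such a range $R$ with $m$ elements, the inequality of Hoeffding [1963] gives
$$\Pr\big(\sigma^i(R)<-D_i/2\big)\le e^{-(\lambda_im+D_i/2)^2/(2m)}\le e^{-\lambda_iD_i}=e^{-2^i}.$$

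A *corner* is the intersection of an initial segment of each order. Let $\xi_Q$ be the maximum of $|\sigma(Q\cap W)|$ over all corners $W$, where $Q$ is a strip. We use Lévy's inequality: the partial sums $X_1,\dots,X_m$ of independent symmetric vectors in a normed space satisfy
$$\Pr(\max_j\|X_j\|>x)\le2\Pr(\|X_m\|>x)$$
(Ledoux and Talagrand [1991], Proposition 2.3). Apply it along the first order, in the maximum norm over the initial segments of the second order. Then apply it along the second order. Together with Hoeffding's inequality, this gives
$$\Pr(\xi_Q>D_i/12)\le4\Pr(|\sigma(Q)|>D_i/12)\le8e^{-2^i/576}.$$
There are at most $2\cdot8^i$ strips. So with probability at least $1-\eta_i$, none of the events estimated above occurs.

Every range is the disjoint union of an aligned range and at most three pieces, each the intersection of a range with a strip. A range is a difference of two nested corners. So on a piece in the strip $Q$, the sum of $\sigma^i\ge\sigma$ is at least $-2\xi_Q$. If none of the above events occurs, every range therefore has sum at least $-D_i/2-6D_i/12=-D_i$. ♦

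**Lemma 4.2.** *There is a constant $C_1$ with the following property. Let $f_1,\dots,f_k$ be schemes, and let $p_1,\dots,p_k$ be half-integral profiles whose sum $b$ is integral. Then there are integral profiles $q_1,\dots,q_k$ with sum $b$ and*
$$\Phi(q_1,\dots,q_k)\le\Phi(p_1,\dots,p_k)+C_1L\sqrt k .$$

*Proof:* Put $q^0_s=\lceil p_s\rceil$ if $\sigma_s=1$, and $q^0_s=\lfloor p_s\rfloor$ otherwise. Then $\mathbb Eq^0_s=p_s$. Comparing level sets shows that $\mathbb E\hat f_s(q^0_s)=\hat f_s(p_s)$.

*The biased rounding.* Call $s$ *open* at $e$ if $p_s(e)\notin\mathbb Z$. In that case its *birth* $\beta(s,e)$ is the highest $e'\ge e$ with $p_s(e')=p_s(e)$. Let $\Lambda(e)$ list the indices open at $e$, higher births first, with ties broken by index. These lists are not random.

A list is *$i$-safe* if $\sigma^i$ has sum at least $-D_i$ on each of its intervals. Every list is $i^*$-safe. For $s$ open at $e$, let $j(s,e)$ be the least $i$ for which the list of predecessors of $s$ in $\Lambda(e)$ is $i$-safe. Put
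$$J(s,e)=\max\{j(s,e')\mid e\le e'\le\beta(s,e)\},\qquad q^1_s(e)=p_s(e)+\tfrac12\sigma_s^{J(s,e)} .$$
If $s$ is not open at $e$, put $q^1_s(e)=p_s(e)$.

Clearly $q^1_s$ is integral and $q^1_s\ge q^0_s$. To see that it is a profile, let $e'$ be the upper neighbor of $e$. If $p_s(e)>p_s(e')$, half-integrality gives $\lfloor p_s(e)\rfloor\ge\lceil p_s(e')\rceil$. If the two values are equal and non-integral, then $J(s,e)\ge J(s,e')$. If they are equal and integral, neither is changed. In each case $q^1_s(e)\ge q^1_s(e')$.

*The shortfall.* An initial part of an $i$-safe list is $i$-safe. Hence $j(s,e)$ is non-decreasing along $\Lambda(e)$, and the indices with $j(s,e)=i$ form an interval. Without its last member, this interval lies in an $i$-safe list. So its $\sigma^i$-sum is at least $-D_i-1$. Since $J\ge j$, every outcome satisfies
$$\sum_sq^1_s(e)-b(e)\ \ge\ -\frac12\sum_{i=0}^{i^*}(D_i+1)\ \ge\ -2\sqrt k. \tag{6}$$

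*The expected bias.* Fix $s$ open at $e$, and write $\beta=\beta(s,e)$. Let $X$ be the set of predecessors of $s$ in $\Lambda(\beta)$, ordered as in that list. For $e\le e'\le\beta$, the predecessors of $s$ in $\Lambda(e')$ are exactly the $s'\in X$ with $p_{s'}(e')=p_{s'}(\beta)$, in their original order.

These sets shrink as $e'$ descends from $\beta$ to $e$. They are therefore initial segments of a second linear order on $X$, and every interval of one of these predecessor lists is a range. Lemma 4.1 gives $\Pr(J(s,e)>i)\le\eta_i$ for $i<i^*$.

Since $s\notin X$, the variable $J(s,e)$ is independent of $(\sigma_s,u_s)$. It follows that
$$\mathbb E\big(q^1_s(e)-q^0_s(e)\big)=\tfrac12\,\mathbb E\lambda_{J(s,e)}\le\frac1{2\sqrt k}\Big(1+\sum_{i\ge0}4^{i+1}\eta_i\Big)=:\frac{C_0}{\sqrt k}. \tag{7}$$
The series converges, so $C_0$ is an absolute constant. If $s$ is not open at $e$, the difference is zero.

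*Removing the surplus.* Obtain $q^2$ from $q^1$ by adding the constant $\lceil2\sqrt k\rceil\le3\sqrt k$ to the first profile. By (6), $\sum_sq^2_s\ge b$. Proceeding from the roots downward, choose integers $q_s(e)$ with
$$q_s(e')\le q_s(e)\le q^2_s(e),\qquad\sum_sq_s(e)=b(e).$$
Here $e'$ is the upper neighbor of $e$, and the lower bounds are 0 at a root. The choice is possible because $q_s(e')\le q^2_s(e')\le q^2_s(e)$ and $b(e')\le b(e)\le\sum_sq_s^2(e)$.

Both $q$ and $q^0$ are bounded above by $q^2$, and both have expected sum $b$. With (7) we obtain
$$\mathbb E\sum_s|q_s(e)-q^0_s(e)|\le2\,\mathbb E\sum_s\big(q^2_s(e)-q^0_s(e)\big)\le2(C_0+3)\sqrt k .$$
By (5), $\mathbb E\Phi(q)\le\Phi(p)+2(C_0+3)L\sqrt k$. Some outcome is at most the expectation. ♦

**Theorem 4.1.** *If $h$ is the minimum of $k$ schemes on the antichains of a rooted forest, then*
$$\operatorname{def}(h)=O(L\sqrt k).$$
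*For every $k\ge3$ there is such an $h$ on three disjoint chains with $L=3$ and $\operatorname{def}(h)=\Omega(\sqrt k)$.*

*Proof:* Take the profiles of Lemma 2.1. At each element $e$, their increments over the upper neighbor (over 0 at a root) form a probability vector. Approximate these by dyadic probability vectors. By (5), we may thus assume that all values lie in $2^{-j}\mathbb Z$ for some $j$, at an arbitrarily small extra cost.

We round one binary digit at a time, as in Lovász *et al.* [1986]. If $j\ge1$, apply Lemma 4.2 to the profiles $2^{j-1}p_s$ and scale back. The new values lie in $2^{1-j}\mathbb Z$ and still sum to $\delta$. As $\Phi$ is positively homogeneous, it grows by at most $2^{1-j}C_1L\sqrt k$.

We end with integral profiles $q_s$ after a total increase of at most $2C_1L\sqrt k$. The ideals $\{q_s\ge t\}$, $t=1,2,\dots$, have total potential $\delta$. Their antichains therefore partition $E$, at $h$-cost at most $\Phi(q)$. This proves the upper bound.

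The lower bound is Theorem 3.2 with $d=3$ and $n=2^k$, where $\kappa=k$. ♦

## 5. Applications to Assignment Games

Place the players of side $i$ at points $0\le a_{i,1}\le\dots\le a_{i,n}\le1$. Put $a_{i,0}=0$ and $\ell_{(i,j)}=a_{i,j}-a_{i,j-1}$. Then $L\le d$, and the distance between two teams is their $\ell_1$-distance
$$dist(t,t')=\sum_{i=1}^d|a_{i,t_i}-a_{i,t'_i}| .$$
Let $\Gamma(d,k,n)$ be the supremum of the deficit of the assignment game, over all placements and all minima of $k$ Monge arrays that are 1-Lipschitz in this distance.

After scaling, the perimeter and the flat fee in the example of Faigle and Kern are two such arrays, and $\Gamma(d,2,n)=0$. At the other extreme, every 1-Lipschitz array $h$ is the minimum of the $n^d$ schemes $t\mapsto h(u)+dist(t,u)$, $u\in[n]^d$.

**Lemma 5.1.** *Let $h$ be a 1-Lipschitz array with minimum entry $0$. Let $Y$ be a random multiset of teams with $\mathbb Eh^TY\le h^*$ and $\mathbb E\big(p^Y(e)-\delta(e)\big)^2\le V$ for all $e$. Then $\operatorname{def}(h)\le3d\sqrt V$.*

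*Proof:* We have $0\le h\le d$. Put $\Delta=p^Y-\delta$, and let $e_0$ be the lowest element of a side. Then $Y$ has $n+\Delta(e_0)$ members. Add or delete $|\Delta(e_0)|$ teams so that exactly $n$ remain. This raises the cost by at most $d|\Delta(e_0)|$. The new error $\Delta'$ satisfies $|\Delta'(e)|\le|\Delta(e)|+|\Delta(e_0)|$.

For each side $i$, sort the $n$ teams by their $i$-th coordinate, and reset that coordinate to $1,\dots,n$ in this order. The result is an assignment. The teams with $i$-th coordinate at least $j$ form a final segment of the sorted list, both before and after the change. So exactly $|\Delta'(i,j)|$ teams cross this threshold, and the total distance moved is $\sum_e\ell_e|\Delta'(e)|$. The assignment costs at most
$$h^TY+\sum_e\ell_e|\Delta(e)|+2d|\Delta(e_0)| .$$
Taking expectations completes the proof. ♦

The next lemma combines the block constraints of Bohus [1990] with a random walk of controlled covariance (cf. Bansal [2019]). For colorings, Franks [2018] records a root-mean-square bound $O(\sqrt{d\log N})$, which he attributes to an argument of Spencer, Srinivasan and Tetali. We need a version that preserves expectations and has the right dependence on $n/d$.

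**Lemma 5.2.** *Let a finite set $T$ carry $d$ linear orders, and let $y\in[0,1]^T$ satisfy $y(T)\le n$ for a real $n>0$. There is a random $Y\in\{0,1\}^T$ with $\mathbb EY=y$ such that*
$$\operatorname{Var}Y(F)\le24\,d\log(1+n/d)$$
*for every final segment $F$ of each of the orders.*

*Proof:* If $n\le d$, round independently. The variance is at most $n\le d\log(1+n/d)$.

Let $n>d$. We move a vector $x$ inside the cube, starting at $y$. Let $U$ be the current set of its fractional coordinates. Phase $j\ge0$ consists of the steps taken while $2^{j-1}<|U|\le2^j$.

At the start of a phase, cut each order of $U$, beginning at its end, into blocks of size $4d$ and one shorter remainder. There are at most $2^{j-2}$ full blocks altogether. Let $W$ be the space of vectors that are supported on the current $U$ and have sum zero on each full block. Throughout the phase, $\dim W\ge2^{j-2}$.

For one step, take an orthonormal basis $w_1,\dots,w_r$ of $W$. Let $\alpha_i,\beta_i>0$ be maximal such that $x+\alpha_iw_i$ and $x-\beta_iw_i$ lie in the cube. Choose $i$ with probability $\tau/(\alpha_i\beta_i)$, where $\tau$ is the normalizing factor. Move to the first point with probability $\beta_i/(\alpha_i+\beta_i)$, and to the second otherwise.

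The step has mean zero and covariance $\tau\Pi$, where $\Pi$ is the orthogonal projection onto $W$. It makes at least one more coordinate integral. So the process is a martingale of bounded length. Let $Y$ be its final value.

A step of phase $j$ lowers $\Psi=\sum_tx_t(1-x_t)$ by $\tau\dim W\ge\tau2^{j-2}$ in conditional expectation. When $|U|\le2^j$ first holds, we have $\Psi\le2^{j-2}$ and $\mathbb E\Psi\le n$. The expected sum of the numbers $\tau$ in phase $j$ is thus at most $\min\{1,\,4n/2^j\}$.

Within the phase, the full blocks contained in $F$ keep their sums. At most $\min\{4d,2^j\}$ other coordinates of $F$ can change. Hence a step changes $x(F)$ with conditional variance at most $\tau\min\{4d,2^j\}$. Martingale increments are orthogonal, so
$$\operatorname{Var}Y(F)\le\sum_{j\ge0}\min\{4d,2^j\}\min\{1,\,4n/2^j\}.$$
The terms with $2^j\le4d$ contribute at most $8d$, and so do those with $2^j\ge4n$. There are at most $1+\log(n/d)$ others, each equal to $4d$. The total is at most $4d\,(5+\log(n/d))\le24\,d\log(1+n/d)$. ♦

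**Theorem 5.1.** *For all $d\ge3$, $k\ge3$ and $n\ge2$,*
$$\Gamma(d,k,n)=\Theta\Big(d\sqrt{\min\{k,\ d\log(1+n/d)\}}\Big).$$
*The lower bound holds with equally spaced players.*

*Proof:* The lower bound is Theorem 3.2.

Every fractional assignment has total weight $n$. Subtracting a common constant from the arrays therefore preserves the deficit, and we may assume $\min h=0$. With independent $\theta_1,\dots,\theta_k$, the list (2) satisfies the hypothesis of Lemma 5.1 with $V=k/4$.

Alternatively, apply Lemma 5.2 to an optimal fractional assignment, where the $i$-th order sorts the teams by their $i$-th coordinate. Each $p^Y(e)$ is a sum over a final segment and has mean $\delta(e)$. So Lemma 5.1 applies with $V=24\,d\log(1+n/d)$.

The two estimates give $\Gamma(d,k,n)\le15\,d\sqrt\kappa$. ♦

For a fixed number of sides, the worst-case subsidy thus grows like $\sqrt k$ until $k$ is of order $\log n$. At that point it has reached the order of the worst case over all 1-Lipschitz costs. The theorem concerns general Monge schemes. We make no claim about lower bounds for schemes that are triangle perimeters.

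After division by $n$, assignments and fractional assignments are the Monge and Kantorovich plans between uniform marginals. Taking $d=3$ and $k=n^3$ gives the following.

**Corollary 5.1.** *Consider three marginals, each uniform on $n\ge2$ points of $[0,1]$, and a cost that is 1-Lipschitz in the $\ell_1$-distance. The worst-case difference between the Monge optimum and the Kantorovich optimum is $\Theta(\sqrt{\log n}/n)$.* ♦

Finally, define the *mean prefix discrepancy* of $d$ permutations of $N$ items as the minimum, over all $\pm1$ colorings, of the average absolute color sum of the $dN$ non-empty prefixes. The *root-mean-square prefix discrepancy* uses the quadratic mean instead.

**Corollary 5.2.** *For $d\ge3$ and $N\ge4$, the largest mean prefix discrepancy and the largest root-mean-square prefix discrepancy of $d$ permutations of $N$ items are both*
$$\Theta\big(\sqrt{d\log(1+N/d)}\big).$$

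*Proof:* Reversing the orders exchanges prefixes and final segments. Theorem 3.1 with $k$ large bounds the mean from below. Lemma 5.2 with $y\equiv1/2$ and the coloring $2Y-1$ bounds the quadratic mean from above. The mean is at most the quadratic mean. ♦
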